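\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\pu}{\mathrm{PrivUnit}}

\title{A Short Proof of the Optimality of PrivUnit\\ for Locally Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Feldman and Talwar proved that PrivUnit, suitably tuned and followed by averaging, has the least worst-case variance among unbiased, non-interactive, $\eps$-locally private protocols for the mean of $n$ unit vectors. We give a short and elementary proof of this theorem for all $n$, $d$ and $\eps$. One scalar equation defines a number $\gamma_\star$. Privacy confines the posterior mean of a uniformly random input to the ball of radius $\gamma_\star$, and Cauchy--Schwarz then shows that the error is at least $(\gamma_\star^{-2}-1)/n$. PrivUnit with threshold $\gamma_\star$ has exactly this error. The proof needs no reduction to a single user, no symmetrization of the protocol and no linear program. It also gives the optimal parameters, and it extends to interactive protocols.
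\end{abstract}

\section{Introduction}

Averaging vectors held by different people is a basic step of distributed learning. In the local model of differential privacy the server is not trusted with these vectors. Each user $i$ applies a private randomizer $\R$ to a unit vector $v_i\in\mathbb{R}^d$, and the server applies an aggregation rule $\A$ to the $n$ messages in order to estimate $\frac1n\sum_i v_i$.

Several protocols reach the best possible order of error for this task~\cite{DJW18,BDFKR18,DR19}, so the choice among them turns on constant factors. Asi, Feldman and Talwar~\cite[Theorem~2]{AFT22} settled the question for unbiased non-interactive protocols: none has smaller error than averaging the outputs of the PrivUnit randomizer of Bhowmick et al.~\cite{BDFKR18}, run with the best parameters.

Their proof turns an arbitrary protocol into PrivUnit in stages. A martingale decomposition reduces the problem to one user. The randomizer is then averaged over rotations and a reflection, and its output is moved onto a single sphere. What remains is an infinite linear program, which is discretized. A vertex of the discrete program has only two density values outside a few cells, and those cells are repaired separately. A final rearrangement makes the high-density region a spherical cap. In this paper we avoid all of these transformations by bounding the error of the given protocol directly.

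\subsection{Our contributions}

We prove the theorem of~\cite{AFT22} in full, for arbitrary message spaces and arbitrary aggregation rules. Let $W$ be uniform on the unit sphere, and let $\gamma_\star\in(0,1)$ solve
\[
  \gamma_\star=(e^\eps-1)\,\E\big[(W_1-\gamma_\star)_+\big].
\]
The proof uses this equation twice. First, it says that PrivUnit with threshold $\gamma_\star$ also has normalization constant $\gamma_\star$, and hence error $(\gamma_\star^{-2}-1)/n$. Second, it implies that $\|\E[W\mid \R(W)]\|\le\gamma_\star$ for every $\eps$-DP randomizer $\R$. An unbiased estimate has a prescribed correlation with the inputs, and therefore with their posterior means. Since the posterior means are short, the estimate must be long, and this gives the matching lower bound.

The argument is self-contained: it uses only conditional expectation, Cauchy--Schwarz and the intermediate value theorem. As a by-product, Section~\ref{sec:interactive} shows that interaction does not lower the error, a case not covered in~\cite{AFT22}.

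\subsection{Related work}

The closest work is~\cite{AFT22}, which contains the only earlier proof of the theorem that we know. We keep its first step, which is to draw the inputs uniformly from the sphere. Its reduction to one user has since been adapted to communication constraints by Isik et al.~\cite{ICOWN23} and to the shuffle model by Takagi and Liew~\cite{TL26}.

Park, Yoon and Lee~\cite{PYL26} recently determined the exact minimax error of unbiased protocols for inputs in $[-1,1]$ and $\eps\le 0.712$. They also reduce to one user, and then certify optimality by weak duality under a well-chosen prior, without discretizing. Their dual constraint expresses privacy through the function $\min(t,e^\eps t)$. Our inequality~\eqref{eq:tilt} uses the same device with the signs reversed.

The ingredients of our proof are known in other settings. The extremal role of likelihoods with two values in ratio $e^\eps$ was established by Kairouz, Oh and Viswanath~\cite{KOV16}. The number $\gamma_\star$ is an expectile of $W_1$ in the sense of Newey and Powell~\cite{NP87}, and~\eqref{eq:tilt} is the easy half of the dual representation of expectiles (see Bellini et al.~\cite{BKMR14}). Our use of Cauchy--Schwarz is the covariance argument behind the Cram\'er--Rao and Hammersley--Chapman--Robbins bounds~\cite{LC98}, and the latter bound is applied to private mean estimation in~\cite{TL26}. Barnes, Chen and \"Ozg\"ur~\cite{BCO20} obtain order-optimal lower bounds under local privacy by controlling the conditional mean of a score given the message. What we add is the observation that on the sphere these ideas combine with no loss, for every $n$.

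\section{Problem setting and preliminaries}

A randomizer is a Markov kernel from the unit sphere $\sphere\subset\mathbb{R}^d$ to an arbitrary measurable space $\mathcal Z$.

\begin{definition}
A randomizer $\R$ is $\eps$-DP if $P(\R(v)\in B)\le e^\eps P(\R(v')\in B)$ for all $v,v'\in\sphere$ and all measurable $B\subseteq\mathcal Z$.
\end{definition}

A protocol $(\R,\A)$ consists of a randomizer, which the $n$ users run independently, and a measurable, possibly randomized, aggregation rule $\A:\mathcal Z^n\to\mathbb{R}^d$. The protocol is \emph{unbiased} if $\E[\A(\R(v_1),\dots,\R(v_n))]=\frac1n\sum_i v_i$ for all $v_1,\dots,v_n\in\sphere$. Its error is
\[
  \err_n(\A,\R)=\sup_{v_1,\dots,v_n\in\sphere}
  \E\Big\|\A(\R(v_1),\dots,\R(v_n))-\frac1n\sum_{i=1}^n v_i\Big\|^2 .
\]
We assume that $\eps>0$. This loses nothing: for $\eps=0$ the law of the output does not depend on the inputs, so no protocol is unbiased.

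\paragraph{Notation}
All norms are Euclidean, and $t_+=\max(t,0)$. The averaging rule is $\A^+(z_1,\dots,z_n)=\frac1n\sum_i z_i$. The vector $W$ is uniform on $\sphere$, with first coordinate $W_1$. Thus $\E[W]=0$, and $\langle u,W\rangle$ has the law of $W_1$ for every unit vector $u$.

\section{Optimality of PrivUnit}

We recall the randomizer in Section~\ref{sec:pu}, and choose its parameters and state the theorem in Section~\ref{sec:thm}. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two halves of the proof.

\subsection{PrivUnit}\label{sec:pu}

PrivUnit~\cite{BDFKR18} reports a rescaled random direction, favoring a cap around its input (Algorithm~\ref{alg:pu}).

\begin{algorithm}[h]
\caption{$\pu(p,\gamma)$}\label{alg:pu}
\begin{algorithmic}[1]
\REQUIRE $v\in\sphere$
\STATE With probability $p$, sample $U$ uniformly from the cap $\{u\in\sphere:\langle u,v\rangle\ge\gamma\}$. Otherwise sample $U$ uniformly from the rest of the sphere.
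\STATE Output $U/m$, where the constant $m=\E\langle U,v\rangle$ does not depend on $v$.
\end{algorithmic}
\end{algorithm}

The law of $U$ is unchanged when its component orthogonal to $v$ is negated. Hence $\E[U]=mv$, and the output has mean $v$ whenever $m\ne0$.

\subsection{Optimality}\label{sec:thm}

Define
\[
  \psi(t)=\begin{cases} e^\eps t & \text{if } t\ge0,\\ t & \text{if } t<0.\end{cases}
\]
The function $\gamma\mapsto\E[\psi(W_1-\gamma)]=(e^\eps-1)\E[(W_1-\gamma)_+]-\gamma$ is continuous and strictly decreasing. It is positive at $0$ and equals $-1$ at $1$. So there is a unique $\gamma_\star\in(0,1)$ with
\begin{equation}\label{eq:root}
  \E[\psi(W_1-\gamma_\star)]=0 .
\end{equation}
Set
\[
  q=P(W_1<\gamma_\star)\in(0,1),\qquad N=q+e^\eps(1-q),\qquad p_\star=\frac{e^\eps(1-q)}{N}\in(0,1).
\]
The following is Theorem~2 of~\cite{AFT22}, with the parameters and the optimal error made explicit.

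\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $\eps>0$. Then $\pu(p_\star,\gamma_\star)$ is $\eps$-DP, and together with $\A^+$ it forms an unbiased protocol. Every unbiased protocol $(\R,\A)$ with an $\eps$-DP randomizer satisfies
\[
  \err_n(\A,\R)\;\ge\;\frac1n\Big(\frac1{\gamma_\star^2}-1\Big)\;=\;\err_n\big(\A^+,\pu(p_\star,\gamma_\star)\big).
\]
\end{theorem}

For example, when $d=1$ equation~\eqref{eq:root} gives $\gamma_\star=\tanh(\eps/2)$, and we recover randomized response. When $d=3$ the variable $W_1$ is uniform on $[-1,1]$, and $\gamma_\star=\tanh(\eps/4)$.

Proposition~\ref{prop:upper} below proves the claims about PrivUnit, and Proposition~\ref{prop:lower} proves the inequality.

\subsection{The error of PrivUnit}\label{sec:upper}

\begin{proposition}\label{prop:upper}
The randomizer $\pu(p_\star,\gamma_\star)$ is $\eps$-DP and has $m=\gamma_\star$. With $\A^+$ it forms an unbiased protocol of error $(\gamma_\star^{-2}-1)/n$.
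\end{proposition}

\begin{proof}
With respect to the uniform distribution, $U$ has density $p_\star/(1-q)=e^\eps/N$ on the cap and $(1-p_\star)/q=1/N$ elsewhere. These two values have ratio $e^\eps$ and do not depend on $v$, which gives privacy. From the same density and~\eqref{eq:root},
\[
  m-\gamma_\star=\E\big[\langle U,v\rangle-\gamma_\star\big]=\frac1N\,\E[\psi(W_1-\gamma_\star)]=0 .
\]
The output $U/\gamma_\star$ therefore has mean $v$ and norm $1/\gamma_\star$, so $\E\|U/\gamma_\star-v\|^2=\gamma_\star^{-2}-1$. Averaging $n$ independent outputs divides this variance by $n$.
\end{proof}

\subsection{A lower bound for all unbiased protocols}\label{sec:lower}

\begin{proposition}\label{prop:lower}
If $\R$ is $\eps$-DP and $(\R,\A)$ is unbiased, then $\err_n(\A,\R)\ge(\gamma_\star^{-2}-1)/n$.
\end{proposition}

Privacy enters only through the next lemma.

\begin{lemma}[Posterior means are short]\label{lem:posterior}
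Let $\R$ be $\eps$-DP, let $W$ be uniform on $\sphere$, and let $Z=\R(W)$. Then $\|\E[W\mid Z]\|\le\gamma_\star$ almost surely.
\end{lemma}

We first deduce the proposition and then return to the lemma.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Draw $V_1,\dots,V_n$ independently and uniformly from $\sphere$, and write
\[
  Z_i=\R(V_i),\qquad Z=(Z_1,\dots,Z_n),\qquad S=\sum_{i=1}^n V_i,\qquad Y=n\A(Z).
\]
Then $\E\|S\|^2=n$ and $\E\|Y-S\|^2\le n^2\,\err_n(\A,\R)$. We may assume that the error is finite, so that $Y$ is square integrable.

The pairs $(V_i,Z_i)$ are independent. Hence $\E[S\mid Z]=\sum_i\E[V_i\mid Z_i]$, and the terms of this sum are independent with mean zero. By Lemma~\ref{lem:posterior},
\begin{equation}\label{eq:short}
  \E\big\|\E[S\mid Z]\big\|^2\le n\gamma_\star^2 .
\end{equation}
Unbiasedness says that $\E[Y\mid V_1,\dots,V_n]=S$, so $\E\langle Y,S\rangle=\E\|S\|^2=n$. Given $Z$, the estimate $Y$ is independent of $S$. By Cauchy--Schwarz and~\eqref{eq:short},
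\[
  n=\E\langle Y,S\rangle=\E\big\langle Y,\E[S\mid Z]\big\rangle\le\sqrt{\E\|Y\|^2}\cdot\sqrt{n}\,\gamma_\star .
\]
Thus $\E\|Y\|^2\ge n/\gamma_\star^2$, and
\[
  n^2\,\err_n(\A,\R)\ge\E\|Y-S\|^2=\E\|Y\|^2-2n+n\ge n(\gamma_\star^{-2}-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Fix a unit vector $u$. Let $g:\sphere\to[0,\infty)$ be any measurable function with $g(v)\le e^\eps g(v')$ for all $v,v'$, and let $c=\inf g$. Then $c\le g\le e^\eps c$, so $g(v)\,t\le c\,\psi(t)$ for every $v$ and every real $t$. By~\eqref{eq:root},
\begin{equation}\label{eq:tilt}
  \E\big[g(W)\,(\langle u,W\rangle-\gamma_\star)\big]\le c\,\E\big[\psi(\langle u,W\rangle-\gamma_\star)\big]=0 .
\end{equation}
Now write $\E[W\mid Z]=M(Z)$ with $M$ measurable, and let $B=\{z:\langle u,M(z)\rangle>\gamma_\star\}$. By the definition of privacy, \eqref{eq:tilt} applies to $g(v)=P(\R(v)\in B)$. Conditioning the middle expression below on $Z$ and on $W$ in turn gives
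\[
  \E\big[(\langle u,M(Z)\rangle-\gamma_\star)_+\big]
  =\E\big[\mathbf 1\{Z\in B\}\,(\langle u,W\rangle-\gamma_\star)\big]
  =\E\big[g(W)\,(\langle u,W\rangle-\gamma_\star)\big]\le0 .
\]
So $\langle u,M(Z)\rangle\le\gamma_\star$ almost surely. Letting $u$ range over a countable dense subset of $\sphere$ shows that $\|M(Z)\|\le\gamma_\star$ almost surely.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Optimality among interactive protocols}\label{sec:interactive}

The proof above used non-interactivity only to obtain~\eqref{eq:short}. In this section, which Theorem~\ref{thm:main} does not need, we show that~\eqref{eq:short} survives interaction.

An \emph{interactive protocol} runs for a fixed finite number of rounds. In each round one party, determined by the earlier messages, publishes a message. The conditional density of this message, with respect to a fixed $\sigma$-finite measure, is a measurable function of the message, the earlier messages and the speaker's input. A user may speak many times. The server, which has no input, may also speak, and this provides shared randomness. Let $f(z\mid v_1,\dots,v_n)$ be the product of the conditional densities, which is the density of the transcript $Z$. We call the protocol $\eps$-DP if, for every $z$, replacing one input multiplies $f(z\mid v_1,\dots,v_n)$ by at most $e^\eps$. The output is $\A(Z)$, and unbiasedness and error are defined as before.

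\begin{proposition}
Every unbiased $\eps$-DP interactive protocol has error at least $(\gamma_\star^{-2}-1)/n$.
\end{proposition}

\begin{proof}
We use the product structure of transcripts that is standard in communication complexity~\cite{BJKS04}. Group the conditional densities by speaker, putting those of the server with user~1. This gives
\[
  f(z\mid v_1,\dots,v_n)=\prod_{i=1}^n g_{i,z}(v_i)
\]
for nonnegative functions $g_{i,z}$. Let the inputs $V_i$ be independent and uniform, and put $S=\sum_iV_i$ and $M_i=\E[V_i\mid Z]$.

Almost surely, $Z$ takes a value $z$ whose marginal density $\prod_i\E[g_{i,z}(W)]$ is positive and finite. Fix such a $z$. By Bayes' rule the inputs are independent given $Z=z$, and $V_i$ has density $g_{i,z}/\E[g_{i,z}(W)]$ with respect to the uniform distribution. Each $g_{j,z}$ is positive somewhere, so we may cancel the factors with $j\ne i$ in the privacy condition and obtain $g_{i,z}(v)\le e^\eps g_{i,z}(v')$ for all $v,v'$. Now~\eqref{eq:tilt} gives $\langle u,M_i\rangle\le\gamma_\star$ for all unit vectors $u$, that is, $\|M_i\|\le\gamma_\star$.

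For $i\ne j$, conditional independence gives $\E\langle M_i,M_j\rangle=\E\langle V_i,V_j\rangle=0$. Therefore $\E\|\E[S\mid Z]\|^2=\sum_i\E\|M_i\|^2\le n\gamma_\star^2$. This is~\eqref{eq:short}, and the rest of the proof of Proposition~\ref{prop:lower} applies unchanged.
\end{proof}

\begin{thebibliography}{BDFKR18}

\bibitem[AFT22]{AFT22}
H.~Asi, V.~Feldman and K.~Talwar.
Optimal algorithms for mean estimation under local differential privacy.
\emph{ICML}, 2022. arXiv:2205.02466.

\bibitem[BC\"O20]{BCO20}
L.~P.~Barnes, W.-N.~Chen and A.~\"Ozg\"ur.
Fisher information under local differential privacy.
arXiv:2005.10783, 2020.

\bibitem[BDFKR18]{BDFKR18}
A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor and R.~Rogers.
Protection against reconstruction and its applications in private federated learning.
arXiv:1812.00984, 2018.

\bibitem[BJKS04]{BJKS04}
Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar.
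An information statistics approach to data stream and communication complexity.
\emph{Journal of Computer and System Sciences} 68(4):702--732, 2004.

\bibitem[BKMR14]{BKMR14}
F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin.
Generalized quantiles as risk measures.
\emph{Insurance: Mathematics and Economics} 54:41--48, 2014.

\bibitem[DJW18]{DJW18}
J.~C.~Duchi, M.~I.~Jordan and M.~J.~Wainwright.
Minimax optimal procedures for locally private estimation.
\emph{Journal of the American Statistical Association} 113(521):182--201, 2018.

\bibitem[DR19]{DR19}
J.~Duchi and R.~Rogers.
Lower bounds for locally private estimation via communication complexity.
\emph{COLT}, 2019. arXiv:1902.00582.

\bibitem[IC\"OWN23]{ICOWN23}
B.~Isik, W.-N.~Chen, A.~\"Ozg\"ur, T.~Weissman and A.~No.
Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation.
\emph{NeurIPS}, 2023. arXiv:2306.04924.

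\bibitem[KOV16]{KOV16}
P.~Kairouz, S.~Oh and P.~Viswanath.
Extremal mechanisms for local differential privacy.
\emph{Journal of Machine Learning Research} 17(17):1--51, 2016.

\bibitem[LC98]{LC98}
E.~L.~Lehmann and G.~Casella.
\emph{Theory of Point Estimation}, second edition. Springer, 1998.

\bibitem[NP87]{NP87}
W.~K.~Newey and J.~L.~Powell.
Asymmetric least squares estimation and testing.
\emph{Econometrica} 55(4):819--847, 1987.

\bibitem[PYL26]{PYL26}
H.-Y.~Park, S.-M.~Yoon and S.-H.~Lee.
Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime.
arXiv:2612.46025.

\bibitem[TL26]{TL26}
S.~Takagi and S.~P.~Liew.
Shuffling-aware optimization for private vector mean estimation.
arXiv:2604.28032, 2026.

\end{thebibliography}

\end{document}
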